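\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mm}{\mathfrak m}
\newcommand{\nn}{\mathfrak n}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{The partition returned by a localized modularity eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the signs of the leading eigenvector of the modularity matrix in sparse random graphs, where that eigenvector is localized.
At bounded average degree, for every resolution parameter and every strength of the planted structure, the spectral method cuts off a neighborhood of a single hub, with $N^{o(1)}$ vertices.
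The phase diagram predicted for the stochastic block model therefore collapses to its unpartitioned phase, and it stays collapsed up to the sharp average degree $\sqrt{2\log N/\log\log N}$.
At all sublogarithmic degrees we prove that the signs are uncorrelated with the blocks whenever the leading eigenvalue comes from a hub. This gives the exact detectability threshold of the method and shows that it does not depend on the resolution parameter.
\end{abstract}

\section{Introduction}

A spectral method for bisection computes an eigenvector and then keeps only the signs of its entries.
When the eigenvector is spread over the whole graph, an approximation in norm describes the output well.
When it is localized, such an approximation says nothing about the side on which a typical vertex is placed.
For example, take a unit vector supported on a few vertices and add $N^{-10}$ times the vector of block labels. The sum is extremely localized, yet its signs recover the blocks.

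Kawamoto and Kabashima \cite{KK} studied Newman's modularity method \cite{Newman} with a resolution parameter $\theta$, on graphs of bounded average degree.
Their replica calculation gives a \emph{detectable}, an \emph{undetectable} and an \emph{unpartitioned} phase.
The detectability threshold is independent of $\theta$, and the unpartitioned phase is reached through a first-order transition at small $\theta$.
For the stochastic block model they use an effective medium approximation and truncate the degree distribution. They leave unproved that localization is absent from the detectable region.

Much is now known about the spectra involved.
For a permutation model of regular graphs, Bowen \cite{Bowen} has proved that the informative adjacency eigenvalue has the predicted threshold and location.
In the stochastic block model, the non-backtracking matrix \cite{BLM} and the Bethe Hessian \cite{DM} detect the blocks down to the Kesten--Stigum threshold, which is also the threshold computed for the modularity matrix of dense graphs \cite{NN}.
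Krzakala et al.\ \cite{Krz} pointed out that vertices of high degree obstruct adjacency-type methods on sparse graphs.
Indeed, the largest adjacency eigenvalue is asymptotically the larger of the average degree and the square root of the maximum degree \cite{KS}; see \cite{BBK} for inhomogeneous graphs.
The eigenvectors created by hubs in Erd\H{o}s--R\'enyi graphs are localized \cite{ADK,HM}, and semilocalization has been proved for inhomogeneous graphs \cite{BK}.
These are statements about norms.
Known results on signs bound the number of nodal domains of modularity eigenvectors \cite{FT} or compare their sizes in dense graphs \cite{HR}. We know of none that decides whether the signs of a localized modularity eigenvector carry the blocks.

In this paper we analyze the partition itself.
We first show that at bounded average degree it consists of an approximate ball around one hub and the complement of that ball. We find the radius, and the hub is the same for all $\theta$.
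Hence the detectable phase predicted in \cite{KK} for the stochastic block model does not survive the limit $N\to\infty$.
We then treat all degrees $o(\log N)$ and determine when the signs are informative.
In the range where a detectable phase exists, this proves the universality and the first-order transition proposed in \cite{KK}, with a different threshold.

\section{Framework and results}

Let $G$ be a graph on a set $V$ of $N$ vertices, with adjacency matrix $A$, degree vector $d=A\one$, maximum degree $\Delta$ and volume $K=\sum_v d_v$.
The modularity matrix is
\[
B_\theta=A-\theta\,\frac{dd^\top}{K},\qquad \theta>0 .
\]
Let $x$ be an eigenvector for its largest eigenvalue $\lambda_1(B_\theta)$. The method splits $V$ by the signs of $x$.
Isolated vertices have $x_v=0$, and we put $\sgn 0=0$.
We call the graph unpartitioned if all but $o(N)$ of the other vertices have the same sign.
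We write $\cB_k(v)$ for the ball of radius $k$ around $v$, and $A_X$ for the principal submatrix on $X$. ``W.h.p.'' means with probability tending to one.

Fix $\varepsilon>0$ and $C_0$. The edges are independent, with probabilities $P_{uv}$ and expected degrees $c_v=\sum_uP_{uv}$ satisfying
\begin{equation}\label{model}
P_{uv}\le \frac{C_0c}{N},\qquad \frac{c}{C_0}\le c_v\le(1+o(1))c,\qquad 1+\varepsilon\le c=o(\log N).
\end{equation}
This allows any number of blocks, unequal block sizes and bounded degree corrections. Put
\[
\ell=\log\log N,\qquad L=\frac{\log N}{c},\qquad D=\frac{\log N}{\log L},\qquad \Lambda=\sqrt D .
\]
Thus $D$ is the asymptotic maximum degree, $c=o(D)$, and $\log\Lambda=(\frac12+o(1))\ell$.
The equation $c=\Lambda$ is solved by $c=(1+o(1))c_*$, where $c_*=\sqrt{2\log N/\log\log N}$.

\begin{theorem}\label{ball}
Assume \eqref{model} and $c\le(1-\varepsilon)\Lambda$, and fix $\delta\in(0,1)$.
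W.h.p.\ there is a vertex $h$ of degree $(1+o(1))D$ such that the following holds for all $\theta>0$ simultaneously.
The eigenvalue $\lambda_1(B_\theta)=(1+o(1))\Lambda$ is simple, and $x$ can be chosen with $x_h>0$. Let
\[
S_\theta=\{v:\ d_v>0,\ x_v\ge0\},\qquad R_\theta=\frac{2\log(N/\min\{\theta,1\})}{\log\log N}.
\]
\begin{enumerate}
\item[(a)] $\cB_{(1-\delta)R_\theta}(h)\subset S_\theta$. If $c=(\log N)^{o(1)}$, in particular if $c$ is bounded, then also $S_\theta\subset\cB_{(1+\delta)R_\theta}(h)$.
\item[(b)] If $\theta\ge1/\log N$, then $|S_\theta|=o(N)$ and $|S_\theta|\le c^{(1+\delta)R_1}$. If moreover $c_v=(1+o(1))c$ uniformly in $v$, then $|S_\theta|\ge c^{(1-\delta)R_1}$.
\end{enumerate}
\end{theorem}

In the two-block stochastic block model, each vertex independently joins block $i\in\{1,2\}$ with a fixed probability $p_i>0$.
Set $\sigma_v=\sqrt{p_2/p_1}$ in block 1 and $\sigma_v=-\sqrt{p_1/p_2}$ in block 2, and let
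\[
P_{uv}=\frac cN(1+\Gamma\sigma_u\sigma_v)\qquad(u\ne v).
\]
Here $\Gamma$ is the strength of the block structure, normalized as in \cite{KK}. For equal blocks, $c_{\rm in}-c_{\rm out}=2\Gamma c$.
W.h.p.\ the blocks have sizes $p_iN+O(N^{2/3})$. Given such labels, \eqref{model} holds with $c_v=c(1+O(N^{-1/3}))$.
So for fixed $\theta$ and $c\le(1-\varepsilon)\Lambda$, the side containing the hub has $N^{(2+o(1))\log c/\log\log N}$ vertices, whatever $\Gamma$ is.
In general we measure the output by the overlap
\[
\mathcal O=\frac1N\sum_v\sigma_v\sgn x_v .
\]

\begin{theorem}\label{phase}
In the stochastic block model let $1+\varepsilon\le c=o(\log N)$, $0\le\Gamma\le1-\varepsilon$ and $\varepsilon\le\theta\le1/\varepsilon$; all three may depend on $N$.
Suppose that the largest of
\[
\Gamma c,\qquad(1-\theta)c,\qquad\Lambda
\]
is at least $1+\varepsilon$ times each of the other two.
Then w.h.p.\ $\lambda_1(B_\theta)$ is simple and asymptotic to the largest, and the following holds.
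\begin{enumerate}
\item[(a)] If $\Gamma c$ is largest, the signs of $x$ classify all but $o(N)$ vertices correctly.
\item[(b)] If $(1-\theta)c$ is largest, the graph is unpartitioned.
\item[(c)] If $\Lambda$ is largest, then $\mathcal O=o(1)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) of Theorem~\ref{phase} are routine once eigenvalue estimates such as those of \cite{KS,BBK} are available.
The new content is Theorem~\ref{ball} and part (c).
Part (c) is not a consequence of an information-theoretic bound: its range $\Gamma c<\Lambda$ extends far above the Kesten--Stigum threshold $\Gamma c=\sqrt c$.

\section{Largest eigenvalue and its gap}

Throughout, $C$ denotes constants and $\delta$ small fixed constants.
We write $\mm$ for any bound of the form $\exp(\ell^C)$, called \emph{moderate}, and $\nn$ for any bound of the form $\exp(-\ell^{-C}\log N)$. Both may change from line to line, and $\mm\nn=\nn$. Put
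\[
\eta=(\log L)^{-4},\quad U=\{v:d_v>\eta D\},\quad r=\lceil\ell^2\rceil,\quad\rho=\lceil\ell^8\rceil,\quad\kappa=(\log N)^{-2}.
\]
Note that $\ell^{-4}\le\eta=o(1)$, $\eta D\ge\ell^{-5}\log N$ and $c=o(\eta D)$.
The following facts are derived in Appendix A.

\begin{lemma}\label{struct}
Assume \eqref{model} and fix $\delta,C_1>0$. W.h.p.:
\begin{enumerate}
\item[(a)] $\Delta=(1+o(1))D$, $K\ge N/(2C_0)$ and $|U|\le N^{1-2\eta/3}$.
\item[(b)] Every ball of radius $4\rho$ contains at most one cycle, at most $2/\eta$ vertices of $U$, and at most one vertex of degree at least $0.6D$.
\item[(c)] $|\cB_k(v)|\le(\log N)^2((1+\delta)c)^k$ for all $v$ and $k$.
\item[(d)] If $d_h\ge\Delta-C_1\sqrt\eta D$, then at most $(1+\delta)b_h$ edges meet a neighbor of $h$ without meeting $h$, where $b_h=\sum_{w\sim h}c_w$. If all $c_v=(1+o(1))c$, then also $|\cB_k(h)|\ge\min\{((1-\delta)c)^k,N/\log^2N\}$ for all $k$.
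\item[(e)] $\|(A-P)_{V\setminus U}\|=o(\Lambda)$.
\end{enumerate}
\end{lemma}

By (a), only $\nn N$ vertices lie within distance $\rho$ of $U$.
By (b), every set $F$ contained in a ball of radius $4\rho$ satisfies
\begin{equation}\label{local}
\|A_F\|\le\max_{v\in F}\sqrt{d_v}+3\sqrt{\eta D}.
\end{equation}
This is the star decomposition of \cite{KS}. Delete one edge to obtain a forest, and root it.
At most $2/\eta$ edges have their child in $U$.
The edges from a parent in $U$ to a child outside $U$ form disjoint stars.
The remaining edges form a forest with degrees at most $\eta D$, whose norm is at most $2\sqrt{\eta D}$.

As in \cite{HM}, we compare the top of the spectrum with the largest eigenvalues of balls. We separate the best ball from the others by adding a single edge.

\begin{lemma}\label{gap}
Assume \eqref{model} and fix $\delta>0$. W.h.p.\ there are a vertex $h$ with $d_h\ge\Delta-C\sqrt\eta D$ and a number $\mu=(1+o(1))\Lambda$ with the following properties.
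\begin{enumerate}
\item[(a)] $\lambda_1(B_\theta)\ge\mu-\kappa$ for all $\theta>0$.
\item[(b)] Let $H=A-W$, where $W$ is symmetric and $|W_{uv}|\le(\log N)^3/N$. If $\lambda_1(H_{V\setminus U})\le(1-\delta)\Lambda$, then $\lambda_1(H)\le\mu+\kappa$ and $\lambda_1(H_{V\setminus h})\le\mu-2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cH=\{v:d_v\ge2D/3\}$ and $\mu_v=\|A_{\cB_\rho(v)}\|$. Let $h$ be the first maximizer of $\mu_v$ in $\cH$, and put $\mu=\mu_h$.
By \eqref{local}, $\sqrt\Delta\le\mu\le\sqrt{d_h}+3\sqrt{\eta D}$, which gives the claims on $d_h$ and $\mu$.
Let $f$ be the unit Perron vector of $\cB_\rho(h)$.
Its support is moderate, so $|f\cdot d|/\|d\|\le\nn$. Projecting $f$ onto $d^\perp$ gives a test vector that proves (a).

\emph{Separation.} We claim that w.h.p.
\begin{equation}\label{sep}
\mu_v\le\mu-3\kappa\qquad\text{for all }v\in\cH\setminus h .
\end{equation}
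Let $G$ satisfy Lemma~\ref{struct} with a parameter $\delta'$.
The ball $\cB_\rho(h)$ with $h$ removed has norm at most $0.8\mu$, so $\mu\le0.8\mu+2\mu f_h^2$.
Hence $f_h^2\ge1/10$, and $f_w\ge f_h/\mu$ for $w\sim h$.

Add an edge $e=ww'$ with $w\sim h$ and $\dist(w',U)>\rho$.
By Lemma~\ref{struct}(b), this changes neither $\cH$ nor the balls around its other members.
Testing on the span of $f$ and the coordinate vector of $w'$ shows that $\mu_h$ increases by at least $f_w^2/(2\mu)\ge1/(20\mu^3)\ge3\kappa$.
So $G+e$ satisfies \eqref{sep}, and $h$ and $b_h$ can be read off from $G+e$.
Summing over the allowed edges gives
\[
\sum_e\mathbb P(G+e)\ge(1-o(1))\,b_h\,\mathbb P(G).
\]
By Lemma~\ref{struct}(d), each graph arises as $G+e$ in at most $(1+\delta')b_h+1$ ways.
Divide by $b_h$ and sum over $G$. This shows that \eqref{sep} has probability at least $(1-o(1))/(1+\delta')$, and $\delta'$ is arbitrary.

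Let $\cU=\{v:\dist(v,U)\le r\}$.
In a component of the graph induced on $\cU$, the vertices of $U$ are linked by steps of length at most $2r+1$.
By Lemma~\ref{struct}(b) there are at most $2/\eta$ of them, so the component has diameter at most $\rho$.
Now \eqref{local} and \eqref{sep} give $\|A_\cU\|\le\mu$ and $\|A_{\cU\setminus h}\|\le\mu-3\kappa$.

\emph{Decay.} Let $g$ be a unit leading eigenvector of $H$ or of $H_{V\setminus h}$, extended by zero. We may assume that its eigenvalue $\lambda$ is at least $(1-\delta/2)\Lambda$.
Let $g_k$ be the restriction of $g$ to $\{\dist(\cdot,U)\ge k\}$, and let $F_k=\|g_k\|^2$.
The columns of $W$ indexed by $\cU$ have Frobenius norm at most $\nn$. So for $1\le k\le r$,
\[
\tfrac\delta2\Lambda F_k\le\langle g_k,(\lambda-H)g_k\rangle=\langle g_k,H(g-g_k)\rangle\le\mu(F_{k-1}-F_{k+1})+\nn .
\]
Hence $F_{k+1}\le(1-1/C)F_{k-1}+\nn$ and $F_{r+1}\le e^{-\ell^2/C}$.
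Since $\|H\|\le2\log^3N$, restricting $g$ to $\cU$ and replacing $H$ by $A$ changes $\langle g,Hg\rangle$ by $o(\kappa)$. This proves (b).
\end{proof}

\section{Graphs of small average degree}

Below the critical degree the eigenvector is a difference of two nonnegative vectors. One decays away from the hub. The other comes from the penalty term and has size about $1/N$ at every non-isolated vertex. The cut lies where the two are equal.

\begin{proof}[Proof of Theorem~\ref{ball}]
Lemma~\ref{struct}(e) gives $\|A_{V\setminus U}\|\le c+o(\Lambda)$, so Lemma~\ref{gap} applies with $W=0$.
Since $B_\theta\preceq A$, the eigenvalue $\lambda=\lambda_1(B_\theta)$ satisfies $|\lambda-\mu|\le\kappa$. All estimates below are uniform for $\lambda$ in this interval, and hence uniform in $\theta$.
The matrix
\[
\cR=(\lambda-A_{V\setminus h})^{-1}
\]
has nonnegative entries and norm at most $1/\kappa$.

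\emph{Diagonal entries.} Let $\dist(w,U)>r$ and $\cR^0=(\lambda-A_{V\setminus U})^{-1}$.
Since $\|A_{V\setminus U}\|\le(1-\varepsilon/2)\lambda$, the Neumann series gives $\cR^0_{ww}=\lambda^{-1}+O(d_w\lambda^{-3})$.
By the Schur complement formula, $\cR_{ww}=\cR^0_{ww}+\langle b,\cR b\rangle$, where $b$ is the restriction of $A\cR^0e_w$ to $U\setminus h$.
Only terms of order at least $r$ in the series contribute to $b$, so $\|b\|\le C\Delta(1-\varepsilon/2)^r$. Therefore
\begin{equation}\label{diag}
\cR_{ww}\le(1+o(1))/\lambda\qquad\text{if }\dist(w,U)>r.
\end{equation}

\emph{Row sums.} For $u\ne v$ we have $\cR_{vu}=\cR_{vv}\sum_{w\sim v}\cR^{(v)}_{wu}$, where the superscript denotes deletion of a vertex. Iterating gives the self-avoiding path expansion familiar from Anderson localization \cite{AW}:
\begin{equation}\label{saw}
\cR_{vu}=\sum_{v=v_0,\dots,v_k=u}\ \prod_{j=0}^k\cR^{(v_0,\dots,v_{j-1})}_{v_jv_j}\ \le\sum_{v=v_0,\dots,v_k=u}\ \prod_{j=0}^k\cR_{v_jv_j}.
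\end{equation}
The sums run over self-avoiding paths in $V\setminus h$. The inequality holds because deleting vertices removes walks.

Consider a path of length $j\le\rho$ from a given vertex, and apply Lemma~\ref{struct}(b).
At most $2/\eta$ vertices of $U$ are within distance $r$ of the path.
Each of them is within distance $r$ of only $O(r)$ vertices of the path, because the surrounding ball has at most one cycle.
So all but $O(\ell^6)$ factors obey \eqref{diag}, and the others are at most $1/\kappa$.
There are at most two such paths to any endpoint.
By Lemma~\ref{struct}(c), for any fixed $\delta'>0$ their total weight is at most $e^{C\ell^7}((1+\delta'/2)c/\lambda)^j$.

Cut longer paths into pieces of length at most $\rho$, and note that $\ell^7/\rho\to0$. Taking $\delta'$ so small that $q=(1+\delta')c/\lambda\le1-\varepsilon/2$, we obtain
\begin{equation}\label{row}
\sum_{u:\,\dist(u,v)\ge k}\cR_{vu}\le\mm q^k\qquad\text{for all }v\ne h,\ k\ge0.
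\end{equation}

\emph{The eigenvector.} Put $m=d\cdot x/K$, so that $\lambda x=Ax-\theta md$. On $V\setminus h$ this reads
\[
x=x_h\varphi-\theta m\psi,\qquad\varphi_v=\sum_{w\sim h}\cR_{vw},\qquad\psi_v=\sum_{w\ne h}\cR_{vw}d_w .
\]
Taking the scalar product with $d$ gives $m(K+\theta\,d\cdot\psi)=x_h(d_h+d\cdot\varphi)$.
So $x_h$ determines $x$, the eigenvalue is simple, and we may take $x_h=1$. Then
\[
x_v=\varphi_v-\tau\psi_v,\qquad\tau=\frac{d_h+d\cdot\varphi}{K/\theta+d\cdot\psi}.
\]
Positivity and \eqref{row} give
\[
\frac{d_v}\lambda\le\psi_v\le\mm,\qquad\varphi_v\ge\lambda^{-\dist(h,v)},\qquad\sum_{v\notin\cB_k(h)}\varphi_v\le\mm q^k .
\]
With $N_\theta=N/\min\{\theta,1\}$, it follows that $1/(\mm N_\theta)\le\tau\le\mm/N_\theta$.

If $\dist(h,v)\le(1-\delta)R_\theta$, then $\varphi_v\ge N_\theta^{-1+\delta/2}>\tau\psi_v$. This is the first inclusion in (a).
Conversely, each $v\in S_\theta\setminus h$ has $\varphi_v\ge\tau/\lambda$, so
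\begin{equation}\label{count}
|S_\theta\setminus\cB_k(h)|\le\mm N_\theta q^k .
\end{equation}
If $c=(\log N)^{o(1)}$, then $\log(1/q)=(\frac12+o(1))\ell$, and the right side is less than one at $k=\lfloor(1+\delta)R_\theta\rfloor$. This completes (a).

For (b), take $k=\lceil\log N/\log\lambda\rceil=(1+o(1))R_1$. By \eqref{count} and Lemma~\ref{struct}(c),
\[
|S_\theta|\le\mm((1+\delta')c)^k\le\mm Nq^k=o(N).
\]
Since $c\ge1+\varepsilon$ and $\delta'$ is arbitrarily small, this gives the upper bound. The lower bound follows from (a) and Lemma~\ref{struct}(d), both applied with a smaller $\delta$.
\end{proof}

\section{Stochastic block model}

We now prove Theorem~\ref{phase}, and write $B=B_\theta$.
By a second moment computation, $\|(A-P)\one\|$ and $\|(A-P)\sigma\|$ are of order $\sqrt{cN}$ in probability. The same is then true of $\|d-c\one\|$, and w.h.p.\ $K=cN(1+O(N^{-1/3}))$. As $\sqrt c=o(\Lambda)$, w.h.p.
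\begin{equation}\label{decomp}
B=(A-P)+(1-\theta)c\,\frac{\one\one^\top}N+\Gamma c\,\frac{\sigma\sigma^\top}N+o(\Lambda)
\end{equation}
in operator norm. Lemma~\ref{gap} with $W=P$ gives $\lambda_1(A-P)\le(1+o(1))\Lambda$.
So, up to an error $o(\Lambda)$, the matrix $B$ is block diagonal. It has eigenvalues $(1-\theta)c$ and $\Gamma c$ in the nearly orthogonal directions $\one$ and $\sigma$, and its other eigenvalues are at most $\Lambda$.
In cases (a) and (b), the Davis--Kahan theorem shows that $x/\|x\|$ is within $o(1)$ of $\pm\sigma/\sqrt N$ and $\pm\one/\sqrt N$, respectively. This proves both cases.

In case (c) with $c<\Lambda/2$, Theorem~\ref{ball} applies. Both blocks contain a fraction $e^{-c}+o(1)$ of isolated vertices, so $\mathcal O=o(1)$.
For the rest of this section we are in case (c) with $c\ge\Lambda/2$.
The positivity argument is no longer available, since $\lambda_1(B)$ may lie below the Perron eigenvalue of $A_{V\setminus h}$.
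Instead we show that changing the block of a vertex changes its entry by much less than the typical size of an entry.

By \eqref{decomp} and Lemma~\ref{struct}(e), Lemma~\ref{gap} applies with $H=B$. By interlacing, w.h.p.
\begin{equation}\label{edge}
\lambda_1(B)=(1+o(1))\Lambda,\qquad\lambda_1(B)-\lambda_2(B)\ge\kappa,\qquad\#\{j:\lambda_j(B)>\Lambda/4\}\le|U|+2.
\end{equation}

\subsection{Cavity equations}

Call a graph \emph{tame} if $\Delta\le\log N$, $K\ge N$, and its modularity matrix has $0.9\Lambda\le\lambda_1\le1.1\Lambda$, $\lambda_1-\lambda_2\ge\kappa/2$, and at most $N^{1-\eta/2}$ eigenvalues above $\Lambda/4$.

We use the following observation twice. Let $X,Y$ be symmetric, and let $\Pi$ be the spectral projection of $X$ on $(\Lambda/4,\infty)$. If $\|Y-X\|\le\Lambda/4$ and $\|\Pi(Y-X)\|\le\nn$, then
\begin{equation}\label{pert}
\max\{\lambda_j(Y),\Lambda/2\}=\max\{\lambda_j(X),\Lambda/2\}+O(\nn)\qquad\text{for all }j.
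\end{equation}
Indeed, up to $O(\nn)$ the perturbation acts only on $\ker\Pi$, where it leaves the spectrum below $\Lambda/2$.

First take $X=B$. By \eqref{edge}, w.h.p.\ all but $\nn N$ vertices $v$ are at distance more than $r$ from $U$ and from $\{u:\Pi_{uu}>N^{-\eta/4}\}$.
For such $v$, delete all edges meeting $I$, where $I=\{v\}$ or $I=\cB_{r-1}(v)$.
The deleted edges have norm $o(\Lambda)$ by \eqref{local}, the penalty term changes by at most $\mm/\sqrt N$, and the whole perturbation has moderate rank. So \eqref{pert} shows that w.h.p.
\begin{equation}\label{tame}
\text{for all but $\nn N$ vertices $v$, both deletions leave a tame graph.}
\end{equation}

For a tame graph $G^\circ$, mark its quantities with a circle, and let $y$ be its unit leading eigenvector, with eigenvalue $\lambda^\circ$.
Let $Q$ be the inverse of $\lambda^\circ-B^\circ$ on $y^\perp$, extended by $Qy=0$. Then $0\preceq Q\preceq2/\kappa$.
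Call a set $J$ \emph{generic} if
\[
\Pi^\circ_{uu}\le N^{-\eta/4}\quad\text{and}\quad|Q_{uu'}|\le N^{-1/4}\qquad\text{for all }u\in J,\ u'\in J\setminus u.
\]
The first condition implies $Q_{uu}\le3/\Lambda$. By the trace bounds on $\Pi^\circ$ and $Q^2$, it fails for at most $\nn N$ vertices, and the second fails for at most $\mm N^{3/2}$ pairs.
So a random set that contains each vertex with probability at most $\mm/N$, and each pair with probability at most $\mm/N^2$, is generic with probability $1-\nn$.

Put $m=d\cdot x/K$ and $z=x-\theta m\one$. The eigenvalue equation becomes
\begin{equation}\label{eig}
\lambda x_v=\sum_{u\sim v}z_u .
\end{equation}
Define $m^\circ$ and $z^\circ$ from $y$ in the same way.
The errors in the next lemma are relative to the local size $M$ of the eigenvector, however small that is.

\begin{lemma}\label{cavity}
Let $G^\circ$ be tame, let $I$ be a set of isolated vertices of $G^\circ$, and let $J\subset V\setminus I$ be generic.
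Form $G$ by adding a tree on $I\cup J$, of moderate size and with degrees at most $\eta D$, in which each $u\in J$ is a leaf attached to some $\bar u\in I$.
Then $\lambda=\lambda_1(B)=\lambda^\circ+O(\nn)$ is simple, and we may normalize $x$ by $x\cdot y=1$. With $M=|m|+\max_{w\in I}|x_w|$,
\[
\|x-y\|\le\mm M,\qquad|m-m^\circ|\le\nn M,\qquad z_u=z_u^\circ+Q_{uu}z_{\bar u}+O(\nn M)\quad(u\in J).
\]
\end{lemma}

\begin{proof}
Let $E=A-A^\circ$, so that $\|E\|=o(\Lambda)$.
The coordinate vectors of $I$ lie in $\ker B^\circ$ and $J$ is generic, so $\|\Pi^\circ(B-B^\circ)\|\le\nn$.
Now \eqref{pert} gives the claim on $\lambda$, together with a gap of at least $\kappa/3$. Since $\|(B-\lambda^\circ)y\|\le\nn$, we have $x\cdot y\ne0$.
A direct computation gives
\[
(\lambda-B^\circ)x=Ez+\theta\xi d^\circ,\qquad\xi=\frac{d^\circ\cdot x}{K^\circ}-m=\frac{(1-\theta)(K-K^\circ)m-\one\cdot Ez}{K^\circ}.
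\]
By \eqref{eig}, $(Ez)_w=\lambda x_w$ for $w\in I$. Also $(Ez)_u=z_{\bar u}$ for $u\in J$, and $Ez$ vanishes elsewhere.
Hence $\|Ez\|_1\le\mm M$ and $|\xi|\le\mm M/N$.
Inverting on $y^\perp$ and replacing $\lambda$ by $\lambda^\circ$ gives
\[
\|x-y-QEz\|\le\nn M .
\]
This proves the first estimate. The second follows from $m-m^\circ=d^\circ\cdot(x-y)/K^\circ-\xi$.
For the third, note that $Q_{uw}=0$ for $u\in J$ and $w\in I$, and use that $J$ is generic.
\end{proof}

\subsection{The size of the entries}

For a vector $f$, let $f^*(t)$ be the $\lceil tN\rceil$-th largest of the numbers $|f_u|$. Put
\[
\alpha=c^{-1/2},\qquad\alpha_0=(3c)^{-r},\qquad s=\theta|m|+z^*(\alpha),\qquad n(t)=\frac{\#\{u:|z_u|\ge t\}}N .
\]
We do not compute the scale $s$. It is enough to know that few entries are much smaller, and that the larger ones obey a power law bound. The proof is in Appendix B.

\begin{lemma}\label{tails}
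Fix $\delta\in(0,\frac12)$ and define $a$ by $((1+\delta)\Lambda)^a=(1-\delta)c$, so that $1-o(1)\le a\le2$. W.h.p.:
\begin{enumerate}
\item[(a)] $|x_v|\ge s/\Lambda^2$ for all but $o(N)$ vertices $v$;
\item[(b)] $n(t)\le\max\{(\Lambda^2s/t)^a,\alpha_0\}$ for all $t>0$.
\end{enumerate}
\end{lemma}

\subsection{Changing the block of one vertex}

\begin{proof}[Proof of Theorem~\ref{phase}(c)]
\emph{A coupling.} We compare a neighborhood with a broadcast process on a tree, as in \cite{MNS}, and use the percolation representation of that process \cite{EKPS}.
Take a Poisson($c$) Galton--Watson tree of depth $r$.
Embed its vertices of depth less than $r$ into $V$ uniformly at random. Call their image $I$ and the root $v$.
On $V\setminus I$, sample labels and edges as in the block model. With $I$ isolated, this is the graph $G^\circ$.
Declare each tree edge open with probability $\Gamma$.
A child copies the block of its parent across an open edge, and otherwise draws a fresh block from $(p_1,p_2)$.
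Finally, identify each vertex of depth $r$ with a uniform vertex of $V\setminus I$ in the same block. Call the set of these vertices $J$.

Let $G^{(i)}$ be the result when the root is in block $i$.
Its law, with the root and labels, is within total variation $o(1)$ of the block model with a uniform root conditioned to lie in block $i$.
To see this, fix an outcome with a moderate tree, distinct leaves, and block sizes $N_j=p_jN+O(N^{2/3})$ in $V\setminus I$. Such outcomes have total probability $1-o(1)$.
The orderings of the children cancel the Poisson factorials, and the ratio of the two probabilities is
\[
\frac{N^{|I|}}{N(N-1)\cdots(N-|I|+1)}\cdot\prod_{u\in J}\frac{p_{j(u)}N}{N_{j(u)}}\cdot\frac{e^{-c|I|}}{\prod(1-P_{ww'})}=1+O(\mm N^{-1/3}).
\]
Here $j(u)$ is the block of $u$, and the last product is over the non-edges that meet $I$.

Build $G^{(1)}$ and $G^{(2)}$ from the same tree, the same $G^\circ$, the same open edges and the same fresh blocks.
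Let $\mathcal C$ be the set of vertices of depth $r$ joined to the root by an open path.
The other vertices of depth $r$ have the same block in both graphs, and we identify them with the same vertices of $V\setminus I$.

\emph{The weight of $\mathcal C$.} We claim that there is a constant $b>0$ such that w.h.p., in each of the two graphs,
\begin{equation}\label{cluster}
\max_{u\in\cB_r(v)}|z_u|\le\mm s,\qquad\sum_{u\in\mathcal C}|z_u|\le s\Lambda^re^{-br}.
\end{equation}
We may work in the block model with a uniform root.
Given the graph and the labels, edges between blocks are closed, and edges inside block $j$ are open independently with probability $\Gamma/\pi_j$, where $\pi_j=\Gamma+(1-\Gamma)p_j$.

Call $v$ \emph{typical} if every vertex in $\cB_r(v)$ has degree at most $2c$ and, when it lies in block $j$, at most $(1+\delta)c\pi_j$ neighbors in block $j$.
A given vertex violates these bounds with probability $e^{-\Omega(c)}$, and $\mm e^{-\Omega(c)}\to0$. So the root is typical w.h.p.

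Let $T=\Lambda^2s\,\alpha_0^{-1/a}\le\mm s$.
By Lemma~\ref{tails}(b), at most $\alpha_0N$ vertices have $|z_u|>T$. Each of them lies in $\cB_r(v)$ for at most $2(2c)^r$ typical $v$.
Since $(2c)^r\alpha_0\to0$, w.h.p.\ $|z|\le T$ on $\cB_r(v)$.

Counting paths backwards from $u$, the expected number of typical roots whose set $\mathcal C$ contains $u$ is at most $((1+\delta)\Gamma c)^r$.
So, given the labeled graph, the mean of $\one_{\{v\text{ typical}\}}\sum_{u\in\mathcal C}\min\{|z_u|,T\}$ is at most $((1+\delta)\Gamma c)^r\int_0^Tn(t)\,dt$.
By Lemma~\ref{tails}(b),
\[
\int_0^Tn(t)\,dt\le\Lambda^2s\Big(1+C\ell^3(3c)^{r(1/a-1)_+}\Big)\le s\,e^{o(r)}\max\Big\{1,\frac{(1+\delta)\Lambda}{(1-\delta)c}\Big\}^r .
\]
The last step uses the definition of $a$ and the bound $\Lambda\le2c$.
Since $\Gamma c/\Lambda\le1/(1+\varepsilon)$ and $\Gamma\le1-\varepsilon$, we can fix $\delta$ so small that
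\[
(1+\delta)\max\Big\{\frac{\Gamma c}{\Lambda},\ \Gamma\,\frac{1+\delta}{1-\delta}\Big\}
\]
stays below a constant less than one. Markov's inequality now gives \eqref{cluster}.

\emph{Comparison of the eigenvectors.} W.h.p.\ $G^\circ$ is tame by \eqref{tame}, and both sets $J$ are generic.
Apply Lemma~\ref{cavity} to both graphs, with the same $y$. Put $\bar s=\max\{s^{(1)},s^{(2)}\}$.
By \eqref{cluster}, $M\le\mm\bar s$ in both graphs.

Let $f$ be the restriction of $x^{(1)}-x^{(2)}$ to $I$.
For a leaf $u\notin\mathcal C$, Lemma~\ref{cavity} gives $z^{(1)}_u-z^{(2)}_u=Q_{uu}f_{\bar u}+O(\nn\bar s)$.
Subtracting the two equations \eqref{eig} on $I$, we find
\[
(\lambda^\circ-A_I-\Sigma)f=g+O(\nn\bar s).
\]
Here $\Sigma$ is diagonal, with entries in $[0,6c/\Lambda]$. The vector $g$ collects the terms from $\mathcal C$, so it is supported at depth $r-1$ and $\|g\|_1\le2\bar s\Lambda^re^{-br}$.

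We have $\|A_I+\Sigma\|=o(\Lambda)$ and $\lambda^\circ=(1+o(1))\Lambda$.
Expand $(\lambda^\circ-A_I-\Sigma)^{-1}$ as in the equality in \eqref{saw}. An entry between $v$ and a vertex of depth $r-1$ comes from a single path, with $r$ factors of size $(1+o(1))/\Lambda$. Hence
\[
|x^{(1)}_v-x^{(2)}_v|\le\bar s\,\big(e^{-br+o(r)}+\nn\big)\le\frac{\bar s}{2\Lambda^2}.
\]
Moreover $\|x^{(1)}-x^{(2)}\|\le\mm\bar s$, so the final bound $\bar s/(2\Lambda^2)$ also holds at all but $\mm$ other vertices.

If $\bar s>0$, apply Lemma~\ref{tails}(a) to the graph with $s=\bar s$. W.h.p.\ the two eigenvectors have the same sign at $v$ and at all but $o(N)$ other vertices. The labels agree outside $I$, so $\mathcal O^{(1)}=\mathcal O^{(2)}+o(1)$.
If $\bar s=0$, both eigenvectors vanish outside $\alpha N$ vertices, and both overlaps are $o(1)$.
In either case $\sgn(x^{(1)}_v)\mathcal O^{(1)}-\sgn(x^{(2)}_v)\mathcal O^{(2)}\to0$ in probability. Since $v$ is uniform,
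\[
\mathbb E\,\mathcal O^2=\mathbb E[\sigma_v\sgn(x_v)\mathcal O]=\sqrt{p_1p_2}\;\mathbb E\big[\sgn(x^{(1)}_v)\mathcal O^{(1)}-\sgn(x^{(2)}_v)\mathcal O^{(2)}\big]+o(1)=o(1).\qedhere
\]
\end{proof}

\section{Summary and discussion}

We have described the output of the modularity spectral method when its eigenvector is localized.
For $c\le(1-\varepsilon)c_*$ and any fixed $\theta$, the graph is unpartitioned: the method separates a small neighborhood of one hub from everything else.
Above $c_*$ the stochastic block model has a detectable phase, given by $\Gamma>\max\{\Lambda/c,\,1-\theta\}$.
The boundary $\Gamma c=\Lambda$ does not involve $\theta$. Across the boundary $\Gamma=1-\theta$, the output jumps from almost complete recovery to no partition.
Thus the two qualitative predictions of \cite{KK} hold in this range, while their threshold at fixed average degree does not describe the limit $N\to\infty$.

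This does not conflict with the simulations in \cite{KK}. The critical degree grows very slowly. At their size $N=2\times10^4$, the leading-order formula gives $c_*\approx2.9$, well below the degree $6$ that they used.

We have not treated the critical windows, or irregular degree distributions with bounded support.
In case (c) with $c>\Lambda$, we have shown that the partition is uninformative, but we have not determined the sizes of its two sides.

\section{Appendix A: Derivation of the graph estimates}

\begin{proof}[Proof of Lemma~\ref{struct}]
We may assume that $\delta$ is small. Uniformly for $k\le2D$ we have $\mathbb P(d_v=k)=(1+o(1))e^{-c_v}c_v^k/k!$.
Also $\mathbb P(d_v\ge k)\le(ec_v/k)^k$ for all $k\ge1$. Since $\log(tD/c_v)=(1+o(1))\log L$ for $\eta/2\le t\le2$,
\begin{equation}\label{degtail}
\mathbb P(d_v\ge tD)\le N^{-t(1-o(1))}\qquad(\eta/2\le t\le2).
\end{equation}

(a) The bound on $|U|$ and the upper bound on $\Delta$ follow from \eqref{degtail}. The bound on $K$ follows from Chebyshev's inequality.
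Let $k_0$ be the largest $k$ for which the expected number of vertices of degree $k$ is at least $\log N$. The Poisson approximation gives $k_0=(1+o(1))D$.
Conditioning on the edge $uv$ shows that $\mathbb P(d_u=d_v=k_0)\le(1+o(1))\mathbb P(d_u=k_0)\mathbb P(d_v=k_0)$. By the second moment method, $\Delta\ge k_0$ w.h.p.

(b) Two cycles in a ball give a connected subgraph with $O(\rho)$ vertices and more edges than vertices. The expected number of these is at most $\mm/N$.
Next, any $j\le2/\eta+1$ vertices of a ball lie in a tree with at most $4\rho j+1=o(\eta D)$ vertices. The expected number of such trees with $j$ marked vertices is at most $\mm N$.
The edges from the marked vertices to the outside of the tree are independent of each other and of the tree.
By \eqref{degtail}, requiring $\lfloor2/\eta\rfloor+1$ marked vertices to lie in $U$ costs a factor $N^{-2+o(1)}$. Requiring two marked vertices to have degree at least $0.6D$ costs $N^{-1.2+o(1)}$. Both expectations tend to zero.

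(c) In a breadth-first search, the size of the next sphere is conditionally a sum of independent indicators. Its mean is at most $(1+o(1))c$ times the size of the current sphere.
By Chernoff's inequality, the bound $C\log N\,((1+\delta)c)^k$ on the $k$-th sphere propagates with failure probability $N^{-3}$ per step, if $C=C(\delta)$ is large. Take a union bound over $v$ and $k$, and add up the spheres.

(d) Lowering $k\le2D$ by one multiplies the Poisson probability by at most $CL$. So the expected number of vertices with degree between $k_0-C_1\sqrt\eta D$ and $2D$ is at most
\[
\exp\big(C\sqrt\eta D\log L+C\ell\big)=e^{o(D)}.
\]
It therefore suffices to show that, given the edges at such a vertex $h$, each assertion fails with probability $e^{-\Omega(D)}$.
The first concerns a sum of independent indicators with mean at most $b_h$, and $b_h=\Omega(D)$, so Chernoff's inequality applies.
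For the second, while the ball has at most $N/\log^2N$ vertices, the next sphere has conditional mean at least $(1-o(1))c$ times the size of the current one.
The first sphere has at least $D/2$ vertices. So each of the $O(\log N)$ steps multiplies the size by at least $(1-\delta)c>1$, except with probability $e^{-\Omega(D)}$.

(e) Let $d_0=N\max P_{uv}\le C_0c$. Le, Levina and Vershynin \cite[Theorem 2.1]{LLV} prove the following with probability at least $1-1/N$.
If the edges meeting any set of at most $10N/d_0$ vertices are deleted, and the resulting graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-P\|\le C(\sqrt{d_0}+\sqrt{d'})$.
Apply this to $U$, with $d'\le\eta D$, and restrict to $V\setminus U$.
\end{proof}

\section{Appendix B: Derivation of the bounds on the entries}

\begin{proof}[Proof of Lemma~\ref{tails}]
For a vertex $v$, let $G^\circ=G^v$ be the graph with the edges at $v$ deleted.
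Call $v$ \emph{regular} if $G^v$ is tame, $d_v\le\eta D$, and the neighbors of $v$ form a generic set for $G^v$.
We condition on the labels. The edges at $v$ are then independent of $G^v$, so
\begin{equation}\label{reg}
\mathbb P(G^v\text{ is tame and $v$ is not regular})\le\nn .
\end{equation}
With \eqref{tame}, this shows that w.h.p.\ all but $\nn N$ vertices are regular.

For tame $G^v$, put
\[
\zeta_u=z^\circ_u-\theta m^\circ Q_{uu},\qquad Y_v=\sum_{u\sim v}\zeta_u,\qquad s^\circ=\theta|m^\circ|+\zeta^*(2\alpha).
\]
The vector $\zeta$ and the number $s^\circ$ depend only on $G^v$.
All assertions are invariant under rescaling $x$. When we consider a regular vertex $v$, we may therefore use the normalization of Lemma~\ref{cavity} with $I=\{v\}$ and $M=|m|+|x_v|$.
That lemma and \eqref{eig} give
\begin{equation}\label{one}
Y_v=(1+o(1))\lambda x_v+O(\nn|m|),\qquad|\zeta_u-z_u|\le CM/\Lambda .
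\end{equation}
The first estimate uses $\sum_{u\sim v}Q_{uu}\le3\eta D/\Lambda=o(\Lambda)$. The second holds for all neighbors $u$ of $v$, and for all but $\nn N$ other vertices.

\medskip\noindent\emph{Part (a).} We may assume $s>0$.
If $z^*(\alpha)<\theta|m|/2$, then all but $\alpha N$ vertices have $|x_v|\ge\theta|m|/2\ge s/3$.
Otherwise $z^*(\alpha)\ge s/3$. In that case, by \eqref{one}, a regular vertex with $|x_v|<s/\Lambda^2$ satisfies
\[
|Y_v|\le Cs/\Lambda<s/4\le\zeta^*(\alpha/2).
\]
The Kolmogorov--Rogozin inequality \cite{Rog} states that a sum of independent variables $X_u$ lies in a given interval of length $t$ with probability at most
\[
C\Big(\sum_u\big(1-\sup_{t'}\mathbb P(t'\le X_u\le t'+t)\big)\Big)^{-1/2}.
\]
Apply it, given $G^v$, to $X_u=\zeta_uA_{uv}$ and $t=\zeta^*(\alpha/2)/2$.
Since $P_{uv}\ge\varepsilon c/N$, the event $|Y_v|<\zeta^*(\alpha/2)$ has conditional probability at most $C(c\alpha)^{-1/2}=o(1)$.
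Markov's inequality proves (a).

\medskip\noindent\emph{Part (b).} The idea is that an entry of size $t$ creates about $c$ entries of size $t/\Lambda$, unless it is canceled. We first show that cancellation is rare.

Let $\mathcal E_v$ be the event that $G^v$ is tame and $|Y_v|>\Lambda^{3/2}s^\circ$.
Suppose that it holds and that $v$ is regular. Lemma~\ref{cavity} gives $|m|\le2|m^\circ|+\nn|x_v|$, so \eqref{one} implies $x_v\ne0$ and $s^\circ+|m|=o(|x_v|)$.
Then
\[
z^*(3\alpha)\le s^\circ+CM/\Lambda<|z_v|,
\]
which can hold for at most $3\alpha N$ vertices. By \eqref{reg}, $\sum_v\mathbb P(\mathcal E_v)\le4\alpha N$.

Let $Z_j$ count the ordered pairs $u\sim v$ such that $\mathcal E_v$ holds in $G-uv$ and $|\zeta_u|$ is among the $j$ largest entries of $|\zeta|$. Here $\zeta$ is computed from $G^v$, and ties are broken by index.
Adding the edge $uv$ multiplies the probability of a graph by at most $Cc/N$ and does not change $G^v$. Hence
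\[
\mathbb EZ_j\le\frac{Cjc}N\sum_v\mathbb P(\mathcal E_v)\le Cjc\alpha .
\]
There are $O(\ell^3)$ powers of two in $[\alpha_0N,4N]$, and $\ell^3\sqrt\alpha\to0$. So w.h.p.
\begin{equation}\label{Z}
Z_j\le jc\sqrt\alpha\qquad\text{for all these }j.
\end{equation}
Also, w.h.p.
\begin{equation}\label{expand}
\text{every set $X'$ with $\alpha_0N\le|X'|\le3\alpha N/c$ has at least $(1-\delta/4)c|X'|$ neighbors.}
\end{equation}
Indeed, the number of neighbors outside $X'$ is a sum of independent indicators with mean $(1-o(1))c|X'|$. The failure probability is $e^{-\Omega(c|X'|)}$, there are at most $e^{C\ell^3|X'|}$ sets of that size, and $\ell^3=o(c)$.

Suppose now that these events hold and (b) fails.
Choose $t>0$ to maximize $t^an(t)$ subject to $n(t)>\alpha_0$. Then
\begin{equation}\label{max}
t>\Lambda^2s,\qquad n(t')\le(t/t')^an(t)\quad\text{for }0<t'<t .
\end{equation}
Let $X=\{u:|z_u|\ge t\}$ and $t_1=t/((1+\delta)\Lambda)$. Call a pair $u\sim v$ \emph{bad} if $u\in X$ and $|z_v|<t_1$.

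Consider a bad pair with $v$ regular. Then $|x_v|\le(1+o(1))t_1$ and $M=O(t/\Lambda)$. By \eqref{one} and \eqref{edge},
\[
|\zeta_u|\ge(1-o(1))t,\qquad|Y_v|\le\frac{(1+o(1))t}{1+\delta},\qquad s^\circ=O(t/\Lambda^2).
\]
So $|Y_v-\zeta_u|\ge\delta t/2>\Lambda^{3/2}s^\circ$, which says that $\mathcal E_v$ holds in $G-uv$.
By \eqref{one} and \eqref{max}, at most $Nn((1-o(1))t)+\nn N\le2|X|$ entries of $|\zeta|$ are as large as $|\zeta_u|$.
Thus the pair is counted by $Z_j$, where $j$ is the power of two in $[2|X|,4|X|)$.
At most $\nn N$ pairs have $v$ irregular. By \eqref{Z}, the total number of bad pairs is $o(c|X|)$.

Let $X'$ consist of the $\min\{|X|,\lceil2\alpha N/c\rceil\}$ vertices of $X$ that lie in the fewest bad pairs. They lie in $o(c|X'|)$ bad pairs, so \eqref{expand} gives
\[
Nn(t_1)\ge(1-\delta/2)c|X'| .
\]
If $X'=X$, this contradicts \eqref{max}, because $(t/t_1)^a=(1-\delta)c$.
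Otherwise $n(t_1)>\alpha$, so $z^*(\alpha)\ge t_1>s$, which contradicts the definition of $s$.
\end{proof}

\end{document}
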